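# Beyond the Best Sampling Distribution in Non-Smooth Coordinate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling methods for non-smooth coordinate descent aim to match the $1/\sqrt T$ rate of the best stationary sampling distribution. We show that the same oracle allows a faster rate. Our method learns sampling probabilities while running a soft cutting-plane scheme. After $T$ partial-derivative queries, its leading error term is, up to logarithms, that of the best distribution and best coordinate stepsizes in hindsight, *with roughly the $\sqrt T$ heaviest coordinates deleted*. A matching lower bound then determines the minimax rate, up to logarithmic factors in $T$, for every profile of coordinate Lipschitz constants. When the squared constants decay as $j^{-\alpha}$ with $\alpha>3$, this rate is $T^{-(\alpha-1)/4}$ rather than $T^{-1/2}$.

## 1. Introduction

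The coordinates of an optimization problem rarely matter equally. Consider the robust regression problem

$$\underset{\|x\|_\infty\le 1}{\text{minimize}}\quad f(x)=\frac1n\|Ax-y\|_1. \tag{1}$$

Its $j$th partial derivative is bounded by the average magnitude of column $j$ of $A$, and these magnitudes may differ greatly. We ask how much a method that sees one partial derivative at a time can gain from such differences.

Namkoong, Sinha, Yadlowsky and Duchi (2017) learn a distribution over $b$ blocks of coordinates with a bandit algorithm. Let $R$ be the radius of the domain, $L/\sqrt b$ a bound on each block subgradient, and $\nu_j^2$ the mean squared norm of the $j$th block subgradient along the iterates. For any choice of their probability floor, the bound in their Theorem 3 is at least of order

$$\frac{R}{\sqrt T}\sum_{j}\nu_j+RL\Big(\frac bT\Big)^{3/4}. \tag{2}$$

Salehi et al. (2017) and Borsos et al. (2018) give other bandit samplers, and the latter compete with every fixed distribution. Deng et al. (2015) optimize probabilities and block stepsizes together, using known constants. If $w_j$ is the diameter of block $j$ times its Lipschitz constant, their rate is

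$$\frac1{\sqrt T}\Big(\sum_j w_j^{2/3}\Big)^{3/2}. \tag{3}$$

All of these bounds charge most for the heaviest blocks. Our main theorem removes those blocks from the leading term without being told which they are. For single coordinates, with sorted weights $w_{(1)}\ge w_{(2)}\ge\cdots$, it leads to the rate

$$\mathcal E_w(T):=\sum_{j>\sqrt T}w_{(j)}\min\Big\{1,\sqrt{j/T}\Big\}. \tag{4}$$

We prove that (4) is optimal among all randomized algorithms, up to logarithmic factors in $T$. It can be polynomially smaller than both (3) and the error of a cutting-plane method run on the heaviest coordinates.

Several ingredients are borrowed. Cutting at a center of gravity goes back to Levin (1965) and Newman (1965). Paes Leme et al. (2022) use soft updates of log-concave densities to tolerate corrupted cuts. Our Gaussian comparison follows Kakade and Ng (2004), and our per-block scaling follows AdaGrad (Duchi et al., 2011). We handle constraints as Cutkosky (2020) does and output an accuracy certificate in the sense of Nemirovski et al. (2010). Gladin (2026) adapts such certificates to a hidden dimension using full subgradients. What we add is a way to cut with *sampled* subgradients: one learned number per block sets both its prior precision and its sampling probability.

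Our results count oracle queries. The method computes means of log-concave densities, so it does not retain the $O(\log b)$ overhead of Namkoong et al. Such means can be approximated by random walks (Bertsimas and Vempala, 2004), but we do not analyze arithmetic cost. The main theorem uses Euclidean norms within blocks, which is no restriction for single coordinates.

Section 2 develops the algorithm and the main theorem. Section 3 establishes the rate (4) and works out an example. Proofs are in Appendix A.

## 2. Adaptive sampling with cutting planes

We minimize a convex function $f$ over $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_b\subset\mathbb R^d$. Each $\mathcal X_j\subset\mathbb R^{d_j}$ is compact and convex, with Euclidean diameter $D_j>0$.

**Notation.** Fix a measurable selection $f'(x)\in\partial f(x)$, with $j$th block $G_j(x)$. A query $(x,j)$ returns $G_j(x)$ and nothing else. We write $f^*=\min_{\mathcal X}f$ and $S(f,\hat x)=\mathbb E f(\hat x)-f^*$. The symbols $c,C$ denote positive universal constants.

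**Assumption 1.** *For $x\in\mathcal X$ we have $\|G_j(x)\|\le L_j$. The algorithm knows a number $W\ge\sum_jw_j$, where $w_j:=D_jL_j$.*

The individual $L_j$ are unknown. Under the assumption of Namkoong et al. with Euclidean norms, one can take $W=\sqrt2RL$.

### 2.1. Stationary sampling with block stepsizes

We first identify the benchmark to beat. In this subsection only, the blocks may carry arbitrary norms and 1-strongly convex mirror maps, with Bregman divergences $B_j$. Let $R_j^2=\sup B_j$ and $R^2=\sum_jR_j^2$.

At each step, draw one block $J_t$ from a fixed distribution $p$. If $J_t=j$, take a mirror step in that block with gradient $G_j(x^t)/p_j$ and stepsize $R_j/\sqrt{U_j^t}$, where $U_j^t=\sum_{l\le t:\,J_l=j}\|G_j(x^l)/p_j\|_*^2$. Skip the step if $U_j^t=0$.

**Proposition 1.** *With $\nu_j^2=\frac1T\sum_t\mathbb E\|G_j(x^t)\|_*^2$, the average iterate satisfies*

$$S(f,\bar x)\le\frac2{\sqrt T}\sum_j\frac{R_j\nu_j}{\sqrt{p_j}}.$$

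This is a routine AdaGrad bound (compare Mohri and Yang, 2015); see Section A.1. Taking $p_j=R_j^2/R^2$ already gives the first term of (2) with no remainder. A stronger benchmark comes from optimizing $p$, since

$$\min_p\sum_j \frac{a_j}{\sqrt{p_j}}=\Big(\sum_ja_j^{2/3}\Big)^{3/2}\qquad\text{for }a\ge0.$$

This is the quantity we improve.

### 2.2. Adaptive probabilities by doubling

After translating and rescaling the blocks, we may assume $0\in\mathcal X_j$ and $D_j=1$. This leaves $D_j\|G_j\|$ unchanged. We write the algorithms and proofs in these units.

Block $j$ has a *scale* $r_j$ and a *load* $s_j$. Given a floor $\pi_j\in(0,1]$, it is sampled with probability $p_j(r_j)$, where

$$p_j(r):=\min\{1,\max\{\pi_j,r\}\}.$$

When the load would exceed the squared scale, the scale at least doubles and the block receives a fresh Gaussian variable. The algorithm maintains a log-concave density $\mu$ on all variables created so far, including those no longer in use. We write $y_j^t\in\mathbb R^{d_j}$ for the variable that block $j$ uses in round $t$, with $y_j^t\equiv0$ while $r_j=0$.

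**Algorithm 1: Sampled Cutting Planes**

*Input:* accuracy $\epsilon$, number of rounds $N$, floors $\pi$. *Initialize:* $r_j=s_j=0$.

For $t=1,\dots,N$:

1. Let $z_j^t=\mathbb E_\mu[y_j^t]$, and let $x_j^t$ be its projection onto $\mathcal X_j$. Let $n_j^t$ be the unit vector along $z_j^t-x_j^t$, or zero if these points coincide.
2. Put $p_j^t=p_j(r_j)$ and draw independent $I_j^t\sim\mathrm{Bernoulli}(p_j^t)$. Query $g_j^t:=G_j(x^t)/\epsilon$ if $I_j^t=1$.
3. Define the overflow set $O_t=\{j:r_j<d_j,\ s_j+\|g_j^t/p_j^t\|^2>r_j^2\}$. Set
$$\hat g_j^t=\frac{I_j^t\,\mathbf 1\{j\notin O_t\}}{p_j^t}\,g_j^t,\qquad o_t=\sum_{j\in O_t}I_j^t\|g_j^t\|,\qquad s_j\leftarrow s_j+\|\hat g_j^t\|^2.$$
4. Put $\tilde g_j^t=\hat g_j^t-\min\{0,\langle\hat g_j^t,n_j^t\rangle\}\,n_j^t$. Multiply $\mu$ by $e^{-\ell_t}$ and normalize, where
$$\ell_t(y)=\Big(1-o_t+\sum_j\langle\tilde g_j^t,y_j^t-z_j^t\rangle\Big)_+.$$
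5. *Restart* each $j\in O_t$ with $I_j^t=1$. Replace $r_j$ by the least $r\ge2r_j$ with $r\,p_j(r)\ge2\|g_j^t\|$, and set $s_j=0$. Give the block a new independent variable with law $\mathsf N(0,I/\min\{r_j,d_j\})$.

Let $\phi_t(u)=1-o_t-\langle\hat g^t,x^t-u\rangle$. Choose $\theta\in[0,1]^N$ maximizing $\min_{u\in\mathcal X}\sum_t\theta_t\phi_t(u)$.

*Return* $\bar x=\sum_t\theta_tx^t/\sum_t\theta_t$, or $0$ if $\theta=0$.

Although $g_j^t$ and $O_t$ are defined for all blocks, the updates use only queried blocks. To state the guarantee, define

$$a_j(\epsilon)^2=\frac{D_j^2}N\sum_{t=1}^N\mathbb E\|G_j(x^t)\|^2,\qquad \rho_j(v)=\min\Big\{\sqrt{v/\pi_j},\ v^{1/3}+v^{1/2}\Big\},$$

$$\Gamma=\sum_jd_j\log\Big(1+\frac{\rho_j(8Na_j(\epsilon)^2/\epsilon^2)}{d_j}\Big),\qquad \Lambda=\frac1\epsilon\sum_j\Big(\frac1{\pi_j}-1\Big)w_j.$$

**Proposition 2.** *Under Assumption 1, Algorithm 1 makes at most $N(\|\pi\|_1+2\Gamma)$ queries in expectation, and*

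$$\mathbb P\big(f(\bar x)-f^*>\epsilon\big)\le\frac{480\,\Gamma+40\,\Lambda}N.$$

Section A.2 contains the proof. The gain comes from the logarithm in $\Gamma$: a heavy block costs its dimension times a logarithm of its weight.

### 2.3. Deleting the heaviest blocks

To remove the input $\epsilon$, we try several values and merge the results. To *merge* two points, perform $3K$ bisection steps on the segment between them, using the sign of the directional subgradient, and return a point of the final interval. This takes $3Kb$ queries.

**Algorithm 2: Adaptive Sampling over All Accuracies**

*Input:* integers $N,K$ and floors $\pi$. Put $T_0=N\min\{b,\,N+4\|\pi\|_1\}$.

1. For each $k=1,\dots,K$, make $K$ independent runs of Algorithm 1 with $\epsilon_k=2^{-k}W$. Abandon any run that is about to exceed $T_0$ queries.
2. Starting from $\hat x=0$, merge $\hat x$ with each output in turn. *Return* $\hat x$.

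Let $a_j=\max_ka_j(\epsilon_k)$, computed for runs that are not abandoned. Like $\nu_j$ in (2), this quantity depends on the algorithm's iterates. It always satisfies $a_j\le w_j$. Put $c_0=1/24000$.

**Theorem 3.** *Let Assumption 1 hold, with $N\ge2$ and $K\ge\log_2N$. Algorithm 2 makes at most $K^2T_0+3K^3b$ queries, all in $\mathcal X$. For every set $H$ of blocks with $\sum_{j\in H}d_j\le c_0N/K$,*

$$S(f,\hat x)\le C\min\Bigg\{\frac1N\Big(\sum_{j\notin H}(d_ja_j^2)^{1/3}\Big)^{3/2},\ \sum_{j\notin H}\frac{a_j}{\sqrt{N\pi_j}}\Bigg\}+\frac CN\sum_j\Big(\frac1{\pi_j}-1\Big)w_j+\frac{3W}{2^K}. \tag{5}$$

The proof is in Section A.3. The set $H$ is chosen in hindsight, and a logarithmic $K$ makes the last term smaller than any prescribed inverse power of the number of queries. For single coordinates, harmonic floors give the following form.

**Corollary 4.** *Suppose all $d_j=1$, $K\ge\log_2(2T)$ and $T\ge48K^3d$. Take $N=\lfloor\sqrt{T/(12K^3)}\rfloor$ and $\pi_j=\min\{1,N/j\}$. Algorithm 2 makes at most $T$ queries, and*

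$$S(f,\hat x)\le\underbrace{\frac{CK^{3/2}}{\sqrt T}\min_{|H|\le c\sqrt T/K^{5/2}}\Big(\sum_{j\notin H}a_j^{2/3}\Big)^{3/2}}_{\text{hindsight benchmark with }H\text{ deleted}}+\underbrace{\frac{CK^3}T\sum_{j>N}j\,w_j}_{\text{cost of learning}}+\frac{3W}{2^K}.$$

Up to logarithms, this improves both terms of (2). Even with $H=\emptyset$, Hölder's inequality gives

$$\Big(\sum_j(D_j\nu_j)^{2/3}\Big)^{3/2}\le\Big(\sum_jD_j^2\Big)^{1/2}\sum_j\nu_j\le\sqrt2R\sum_j\nu_j.$$

For any ordering of the coordinates, the learning cost is $O(K^3RL\,d/T)$, in place of $RL(d/T)^{3/4}$. One further merge, with the output of Proposition 1, also retains that proposition's logarithm-free bound up to an additive $8^{-K}W$.

## 3. Optimal rates for single coordinates

In this section all $d_j=1$, so $\mathcal X$ is a box. Let $\mathcal F(w)$ be the class of convex $f:\mathbb R^d\to\mathbb R$, with a subgradient selection, such that $D_j|G_j(x)|\le w_j$ everywhere. Problem (1) and the hinge loss are of this form.

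### 3.1. Removing the cost of learning

If the coordinates are sorted by weight, the learning cost is absorbed into (4). If the oracle is available outside the box, convexity lets us find a good ordering with two queries per coordinate.

**Theorem 5.** *Let $K\ge\log_2(2T)$ be an integer. The bound*

$$S(f,\hat x)\le C\,\mathcal E_w(cT/K^4)+C\,2^{-K}W$$

*is attained in each of the following settings.*

*(a) Assumption 1 holds and the ordering of the $w_j$ is known. The algorithm makes at most $T$ queries, all in $\mathcal X$.*

*(b) We have $f\in\mathcal F(w)$, and only $W\ge\|w\|_1$ is known. The algorithm makes at most $T+2d$ queries, of which $2d$ lie outside $\mathcal X$.*

See Section A.4. Order $d$ extra queries are necessary in (b), because $f$ might be linear in one unknown coordinate. We do not know whether (b) holds with all queries inside $\mathcal X$. In that setting our guarantee is Theorem 3.

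### 3.2. A matching lower bound

**Theorem 6.** *Fix $w$ and $T\ge1$. For every randomized algorithm that knows $w$, makes at most $T$ queries anywhere in $\mathbb R^d$, and outputs $\hat x\in\mathcal X$, some $f\in\mathcal F(w)$ satisfies*

$$S(f,\hat x)\ge\tfrac1{24}\,\mathcal E_w\big(CT\log(2T)\big).$$

Related bounds are known in isotropic settings. Basu et al. (2025) prove a quadratic bound for feasibility with a coordinate oracle. Kerger (2026) and Zhang et al. (2026) prove near-quadratic bounds for function values, the latter against randomized methods. Our proof, in Section A.5, shares their use of maxima of linear functions and Kerger's device of keeping the uncertainty in product form. It locates the maximum by threshold questions, as in Arrow et al. (1981).

### 3.3. Example

Namkoong et al. illustrate their theorem with the power law $L_j^2\asymp j^{-\alpha}$. Take $\mathcal X=[-1,1]^d$, so that $w_j\asymp j^{-\alpha/2}$ and $R\asymp\sqrt d$. Substitution gives Table 1.

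| Guarantee | $2<\alpha\le3$ | $\alpha>3$ |
|---|---|---|
| Leading term of (2) | $\sqrt{d/T}$ | $\sqrt{d/T}$ |
| Rate (3), known constants | $d^{(3-\alpha)/2}/\sqrt T$ | $T^{-1/2}$ |
| Cutting planes on the $\sqrt T$ heaviest coordinates | $T^{-(\alpha-2)/4}$ | $T^{-(\alpha-2)/4}$ |
| Theorem 3 with $\pi\equiv1$ | $(d/T)^{(\alpha-1)/2}$ | $(d/T)^{(\alpha-1)/2}$ |
| **Theorems 5 and 6 (optimal)** | $d^{(3-\alpha)/2}/\sqrt T$ | $T^{-(\alpha-1)/4}$ |

*Table 1. Error after $T$ queries for $d\ll T\ll d^2$, omitting logarithmic factors.*

At $\alpha=4$, the best stationary sampling bound and the truncated cutting-plane bound are both $T^{-1/2}$. The optimal rate is $T^{-3/4}$, and Theorem 5(b) attains it without knowing $\alpha$ or the ordering.

## A. Proofs

### A.1. Proof of Proposition 1

A mirror step from $x$ to $x^+$ with gradient $g$ and stepsize $\alpha$ satisfies (Namkoong et al., Lemma 1)

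$$\langle g,x-u\rangle\le\frac{B_j(u,x)-B_j(u,x^+)}\alpha+\frac\alpha2\|g\|_*^2.$$

Sum over the steps in block $j$. The stepsizes are nonincreasing, so the first terms total at most $R_j\sqrt{U_j^T}$. The second terms have the same bound, because $\sum_t(U_j^t-U_j^{t-1})/\sqrt{U_j^t}\le2\sqrt{U_j^T}$. Summing over blocks and using unbiasedness and convexity gives $T\,S(f,\bar x)\le2\sum_jR_j\mathbb E\sqrt{U_j^T}$. Jensen's inequality and $\mathbb EU_j^T=T\nu_j^2/p_j$ finish the proof. ∎

### A.2. Proof of Proposition 2

The restarts of a block divide time into *epochs*, within which its scale and probability are constant. Each epoch of positive scale has its own variable. Call an epoch *terminal* if its scale is at least $d_j$. A terminal epoch has probability one and is never restarted. A nonterminal epoch of scale $r$ has load at most $r^2$.

Let $\bar r_j$ be the final scale, and define

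$$\hat V_j=\sum_t\frac{I_j^t\|g_j^t\|^2}{p_j^t},\qquad\lambda_j=\min\{\bar r_j,d_j\},\qquad\gamma_j=d_j\log\Big(1+\frac{\rho_j(8\hat V_j)}{d_j}\Big).$$

Since scales at least double,

$$\text{the nonterminal scales of block }j\text{ sum to at most }2\lambda_j. \tag{6}$$

**Lemma 1.** *We have $\lambda_j\le\gamma_j/\log2$ and $\mathbb E\sum_j\gamma_j\le\Gamma$.*

*Proof.* Consider a restart from $r$ to $r'$ caused by a gradient $g$. The overflow condition gives $r^2p_j(r)\le\hat V_j$. If $r'=2r$, then $p_j(r')\le2p_j(r)$, so $r'^2p_j(r')\le8\hat V_j$. Otherwise $r'p_j(r')=2\|g\|$, and

$$r'^2p_j(r')=\frac{4\|g\|^2}{p_j(r')}\le\frac{4\|g\|^2}{p_j(r)}\le4\hat V_j.$$

Thus $\bar r_j^2p_j(\bar r_j)\le8\hat V_j$. Since $p_j(r)\ge\pi_j$ and $p_j(r)\ge\min\{1,r\}$, we obtain $\bar r_j\le\rho_j(8\hat V_j)$. The first claim follows from $\min\{1,x\}\le\log(1+x)/\log2$.

For the second, $\gamma_j$ is a concave function of $\hat V_j$, and $\mathbb E\hat V_j=Na_j(\epsilon)^2/\epsilon^2$. Apply Jensen's inequality. □

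Because $p_j^t\le\pi_j+\lambda_j$, Lemma 1 proves the bound on the expected number of queries.

By the minimax theorem, the problem defining $\theta$ has value

$$\Psi=\min_{u\in\mathcal X}\sum_t\phi_t(u)_+.$$

**Lemma 2.** *On every run, $\Psi\ge N/10-6\sum_j\gamma_j$.*

*Proof.* Fix the run. Let $P$ be the product of the initial Gaussian laws of all its variables, and let $\mu_t$ be the density at the start of round $t$. Each $\ell_t$ involves only variables that already exist, so

$$Z:=\mathbb E_P\,e^{-\sum_t\ell_t}=\prod_t\mathbb E_{\mu_t}e^{-\ell_t}.$$

We bound $-\log Z$ from both sides.

*Lower bound.* A closed halfspace containing the mean of a log-concave density has mass at least $1/e$ (Lovász and Vempala, 2007). Hence $\ell_t\ge\beta_t:=(1-o_t)_+$ with $\mu_t$-probability at least $1/e$. This also holds when the linear form in $\ell_t$ vanishes. As $\ell_t\ge0$ and $\beta_t\in[0,1]$,

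$$\mathbb E_{\mu_t}e^{-\ell_t}\le1-\frac{1-e^{-\beta_t}}e\le1-\frac{\beta_t}5.$$

A gradient counted in $o_t$ starts an epoch whose scale is at least twice its norm. By (6), the gradients starting nonterminal epochs of block $j$ have total norm at most $\lambda_j$. A gradient starting a terminal epoch adds at most $1\le\lambda_j$ to $\min\{1,o_t\}$. Therefore $\sum_t\min\{1,o_t\}\le2\sum_j\lambda_j$, and

$$-\log Z\ge\frac N5-\frac25\sum_j\lambda_j. \tag{7}$$

*Upper bound.* Fix $u\in\mathcal X$. Step 4 ensures that

$$\|\tilde g_j^t\|\le\|\hat g_j^t\|,\qquad\langle\tilde g_j^t,z_j^t-u_j\rangle\ge\langle\hat g_j^t,x_j^t-u_j\rangle. \tag{8}$$

This is immediate if $\langle\hat g_j^t,n_j^t\rangle\ge0$. Otherwise $\tilde g_j^t$ is the projection of $\hat g_j^t$ orthogonal to $n_j^t$, and (8) follows from $\langle n_j^t,x_j^t-u_j\rangle\ge0$.

Let $Q$ be the product law under which the variable of each epoch $\kappa$ of block $j$ is $\mathsf N(u_j,\tau_\kappa^2I)$. We choose $\tau_\kappa$ below. By (8), under $Q$ we have $\ell_t\le\phi_t(u)_++(\zeta_t)_+$ for a centered Gaussian $\zeta_t$. Its variance $\sigma_t^2$ satisfies $\sum_t\sigma_t^2\le\sum_\kappa\tau_\kappa^2s_\kappa$, where $s_\kappa$ is the final load of epoch $\kappa$. Also,

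$$\mathbb E(\zeta_t)_+=\frac{\sigma_t}{\sqrt{2\pi}}\le\frac1{10}+\frac{\sigma_t^2}2.$$

Jensen's inequality gives $-\log Z\le D_{\rm kl}(Q\|P)+\sum_t\mathbb E_Q\ell_t$. Thus

$$-\log Z\le\sum_t\phi_t(u)_++\frac N{10}+\sum_\kappa\Big[D_{\rm kl}(Q_\kappa\|P_\kappa)+\frac{\tau_\kappa^2s_\kappa}2\Big]. \tag{9}$$

Since $\|u_j\|\le1$, for $\tau\le\sigma$ we have

$$D_{\rm kl}\big(\mathsf N(u_j,\tau^2I)\,\|\,\mathsf N(0,\sigma^2I)\big)\le\frac1{2\sigma^2}+\frac{d_j}2\log\frac{\sigma^2}{\tau^2}.$$

For a nonterminal epoch of scale $r>0$, take $\tau_\kappa^2=1/r$. Its bracket in (9) is at most $r$, so these brackets total at most $2\lambda_j$ for block $j$.

For a terminal epoch, take $\tau_\kappa^2=d_j/(d_j^2+s_\kappa)$. Its bracket is at most

$$d_j+\frac{d_j}2\log\Big(1+\frac{s_\kappa}{d_j^2}\Big)\le d_j+d_j\log\Big(1+\frac{\sqrt{s_\kappa}}{d_j}\Big)\le\lambda_j+\gamma_j.$$

Here we used $\lambda_j=d_j$, $s_\kappa\le\hat V_j$ and $\rho_j(v)\ge\sqrt v$.

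Combining (7) and (9) gives $\sum_t\phi_t(u)_+\ge N/10-\sum_j(3.4\lambda_j+\gamma_j)$. Lemma 1 completes the proof. □

It remains to control the sampling errors. Fix a minimizer $x^*$ and put

$$\xi_t=\sum_{j\notin O_t}\Big(1-\frac{I_j^t}{p_j^t}\Big)\langle g_j^t,x_j^t-x_j^*\rangle,\qquad\eta_t=\sum_{j\in O_t}(1-I_j^t)\|g_j^t\|.$$

**Lemma 3.** *We have $\mathbb E\sum_t\xi_t^2\le2\,\mathbb E\sum_j\lambda_j$ and $\mathbb E\sum_t\eta_t\le2\,\mathbb E\sum_j\lambda_j+2\Lambda$.*

*Proof.* The history before round $t$ determines $x^t$, $g^t$, $p^t$ and $O_t$. Write $\mathbb E_t$ for expectation given this history. The terms of $\xi_t$ are conditionally independent and centered, so

$$\mathbb E_t\xi_t^2\le\sum_{j\notin O_t}\Big(\frac1{p_j^t}-1\Big)\|g_j^t\|^2\le\mathbb E_t\sum_{j:\,p_j^t<1}\|\hat g_j^t\|^2.$$

An epoch with probability below one has scale $r<1$ and load at most $r^2\le r$. Summing over $t$ and using (6) proves the first claim.

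For the second, conditioning gives

$$\mathbb E\sum_t\eta_t=\mathbb E\sum_t\sum_{j\in O_t}I_j^t\Big(\frac1{p_j^t}-1\Big)\|g_j^t\|.$$

The right side has one term for each restart. Fix $j$, and consider a restart from scale $r$ with gradient $g$. If $\|g\|\le r\,p_j(r)$, its term is at most $r$. Such terms total at most $2\lambda_j$ by (6).

Call the other restarts *large*. After a restart with gradient $g$, every later scale $r'$ satisfies $r'p_j(r')\ge2\|g\|$. The gradient norms at successive large restarts therefore at least double, and their sum is at most $2w_j/\epsilon$. Their terms total at most $2(1/\pi_j-1)w_j/\epsilon$. □

To conclude, let $\Delta_t=(f(x^t)-f^*)/\epsilon$. Convexity gives

$$\Delta_t\le\langle g^t,x^t-x^*\rangle\le\langle\hat g^t,x^t-x^*\rangle+o_t+\xi_t+\eta_t.$$

Using $|\xi_t|\le\frac1{20}+5\xi_t^2$, we obtain

$$\Psi\le\sum_t\theta_t\phi_t(x^*)\le\sum_t\theta_t(1-\Delta_t)+\frac N{20}+\sum_t(5\xi_t^2+\eta_t).$$

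If $f(\bar x)-f^*>\epsilon$, then $\sum_t\theta_t(1-\Delta_t)\le0$, by convexity or because $\theta=0$. Lemma 2 then forces

$$\frac N{20}\le6\sum_j\gamma_j+\sum_t(5\xi_t^2+\eta_t).$$

By Lemmas 1 and 3, the right side has expectation at most $(6+12/\log2)\Gamma+2\Lambda\le24\Gamma+2\Lambda$. Markov's inequality proves the proposition. ∎

### A.3. Proofs of Theorem 3 and Corollary 4

The query count is immediate. Fix $H$ and $\epsilon=\epsilon_k$, and put $v_j=8Na_j^2/\epsilon^2$.

Since $v_j\le8^{K+1}$, the $j$th term of $\Gamma$ is at most $4Kd_j$. The blocks in $H$ therefore contribute at most $4c_0N=N/6000$.

The $j$th term is also at most $\sqrt{v_j/\pi_j}$. Finally, since $\log(1+x)\le x^{2/3}$, it is at most

$$v_j^{1/3}+d_j\log\big(1+\sqrt{v_j}/d_j\big)\le2(d_jv_j)^{1/3}.$$

Hence

$$\Gamma\le\frac N{6000}+\min\Bigg\{\frac{4N^{1/3}}{\epsilon^{2/3}}\sum_{j\notin H}(d_ja_j^2)^{1/3},\ \frac{\sqrt{8N}}\epsilon\sum_{j\notin H}\frac{a_j}{\sqrt{\pi_j}}\Bigg\}.$$

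Let $\epsilon^*$ be half the sum of the first two terms of (5). For a large enough universal $C$, every $\epsilon_k\ge\epsilon^*$ gives $\Gamma+\Lambda\le N/2000$.

By Proposition 2, a complete run at such an accuracy fails with probability at most $1/4$. It exceeds $T_0$ queries with probability at most $1/4$: this is impossible if $T_0=Nb$, and otherwise Markov's inequality bounds the probability by $(\|\pi\|_1+2\Gamma)/(N+4\|\pi\|_1)$. So with probability at least $1-2^{-K}$, one of the $K$ runs returns an $\epsilon_k$-optimal point.

Every point of $\mathcal X$ has error at most $W$, so we may assume $\epsilon^*\le W/2$. The smallest $\epsilon_k\ge\epsilon^*$ is then at most $2\epsilon^*+2^{-K}W$.

On a segment in $\mathcal X$ parametrized by $[0,1]$, the function $f$ is $W$-Lipschitz, and bisection retains a minimizer. A merge therefore returns a value within $8^{-K}W$ of the minimum on that segment. All merges together lose at most $K^28^{-K}W\le2^{-K}W$. Adding the contribution of the failure event gives $S(f,\hat x)\le2\epsilon^*+3\cdot2^{-K}W$, which is (5). ∎

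For the corollary, the hypotheses give $N\ge2$ and $d\le N^2$. Thus $\|\pi\|_1\le N(1+\log N)\le2NK$, and the number of queries is at most $12K^3N^2\le T$. Substitute $N\asymp\sqrt{T/K^3}$ into the first branch of (5). ∎

### A.4. Proof of Theorem 5

(a) Sort the coordinates by decreasing weight, and let $h=\lfloor c_1\sqrt T/K^2\rfloor$ for a small universal $c_1$. Take $c=c_1^2/4$. If $h=0$, then $\mathcal E_w(cT/K^4)=\|w\|_1$ and there is nothing to prove. Otherwise $h^2\ge cT/K^4$.

Fix the coordinates $j>h^2$ at zero. This raises the minimum by at most $\sum_{j>h^2}w_j$. On the remaining coordinates, run Algorithm 2 with

$$N=\lceil hK/c_0\rceil,\qquad\pi_j=\min\{1,h/j\}.$$

Since $\|\pi\|_1\le2hK$, it makes $O(h^2K^4)$ queries. For small $c_1$ this is at most $T$, and $N\le T$, so $K\ge\log_2N$.

Apply the second branch of (5) with $H=\{j\le h\}$. As $N\ge h$, the first two terms are at most

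$$C\sum_{h<j\le h^2}w_j\Big(\frac{\sqrt j}h+\frac j{h^2}\Big)\le2C\sum_{h<j\le h^2}w_j\frac{\sqrt j}h.$$

The total error is $O(\mathcal E_w(h^2)+2^{-K}W)$. The claim follows because $\mathcal E_w$ is nonincreasing.

(b) Put $M=d\,2^{K+1}$, and use $2d$ queries to compute $\hat w_j=\max_\pm|G_j(\pm Me_j)|\le w_j$. Take any $x\in\mathcal X$, and choose $s\in\{\pm1\}$ with $sG_j(x)=|G_j(x)|$. Convexity gives

$$M\hat w_j\ge f(sMe_j)-f(0)\ge f(x)-f(0)+\langle f'(x),sMe_j-x\rangle\ge M|G_j(x)|-2W.$$

Thus $w_j'=\hat w_j+2^{-K}W/d$ are known valid weights on $\mathcal X$, with sum at most $2W$. Sorting preserves coordinatewise inequalities, so $w'_{(j)}\le w_{(j)}+2^{-K}W/d$. It follows that $\mathcal E_{w'}\le\mathcal E_w+2^{-K}W$. Apply (a) to $w'$. ∎

### A.5. Proof of Theorem 6

We first treat equal weights. Let $A\in\{\pm1\}^{n\times m}$ be uniformly random, with rows $A_i$. Put $F(x)=\max_i\langle A_i,x\rangle$, and let $F'(x)$ be the first maximizing row.

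**Lemma 4.** *If $n\le m/100$ and $128\,T\log(en)\le mn$, every $T$-query algorithm with output $\hat x\in[-1,1]^m$ satisfies*

$$\mathbb E\Big[F(\hat x)-\min_{[-1,1]^m}F\Big]\ge\frac m{4\sqrt n}.$$

*Proof.* We first bound the minimum. Probability vectors in $\mathbb R^n$ have Euclidean norm at least $n^{-1/2}$, so the minimax theorem gives

$$\min_{[-1,1]^m}F\le-n^{-1/2}\min_{\|v\|=1}\|A^\top v\|_1.$$

For unit $v$, Khinchin's inequality gives $\mathbb E\|A^\top v\|_1\ge m/\sqrt2$ (Szarek, 1976). Let $A^j$ be the columns of $A$ and $\varepsilon_j$ independent signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|v\|=1}\big(\mathbb E\|A^\top v\|_1-\|A^\top v\|_1\big)\le2\,\mathbb E\Big\|\sum_j\varepsilon_jA^j\Big\|\le2\sqrt{mn}\le\frac m5.$$

Therefore

$$\mathbb E\min_{[-1,1]^m}F\le-\frac m{2\sqrt n}. \tag{10}$$

Now fix the algorithm's random seed. We construct a discrete transcript $\Pi$ that determines all oracle answers, has small entropy, and leaves the rows conditionally independent.

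Attach independent uniform variables $U_{i1},\dots,U_{iT}\in(0,1)$ to row $i$. At the $t$th query $(x,j)$, give that row the key $(\langle A_i,x\rangle,-i,U_{it})$, ordered lexicographically. The oracle uses the row with the largest key. The first two components take finitely many values, so we may identify keys with real numbers in an order-preserving way. Their laws have no atoms, even after conditioning on an event of positive probability.

A *test* chooses a threshold such that, given the transcript so far, no key exceeds it with probability $1/2$. It appends the set of rows whose keys exceed the threshold. We repeat tests until this set is a singleton $\{i\}$, and then append the oracle's answer $A_{ij}$.

Each appended symbol restricts each row and its attached variables separately. These objects therefore remain independent given the transcript.

In a test, let $q_i$ be the conditional probability that key $i$ exceeds the threshold. Then $\prod_i(1-q_i)=1/2$, so $\sum_iq_i\le1$. By concavity, the conditional entropy of the test is at most $\sum_iq_i\log(e/q_i)\le\log(en)$. The test produces a singleton with probability

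$$\frac12\sum_i\frac{q_i}{1-q_i}\ge\frac12\sum_i\log\frac1{1-q_i}=\frac{\log2}2>\frac13.$$

Each query thus needs at most three tests in expectation. The chain rule gives

$$\operatorname{Ent}(\Pi)\le T\big(3\log(en)+\log2\big)\le4T\log(en).$$

Let $\bar A_i=\mathbb E[A_i\mid\Pi]$. Conditional independence gives $\mathbb E\langle\bar A_i,\bar A_k\rangle=\mathbb E\langle A_i,A_k\rangle=0$ for $i\ne k$. Pinsker's inequality and independence of the entries of $A$ now yield

$$\mathbb E\Big\|\sum_i\bar A_i\Big\|^2=\sum_{i,j}\mathbb E\bar A_{ij}^2\le2\sum_{i,j}I(A_{ij};\Pi)\le2I(A;\Pi)\le8T\log(en).$$

Since $\hat x$ is a function of $\Pi$ and $\|\hat x\|\le\sqrt m$,

$$\mathbb EF(\hat x)\ge\frac1n\,\mathbb E\Big\langle\sum_i\bar A_i,\hat x\Big\rangle\ge-\frac{\sqrt{8mT\log(en)}}n\ge-\frac m{4\sqrt n}.$$

Average over the seed and subtract (10). □

For general weights, take $\mathcal X=[-\frac12,\frac12]^d$ and $w_1\ge\cdots\ge w_d$. Choose $\tau_0=C'T\log(2T)$, with a universal $C'$ large enough that

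$$\tau_0\ge200,\qquad128\,T\log\big(e(\tau_0+1)\big)\le\tau_0.$$

Put $\tau=3200\tau_0$. Let $\mathcal M$ be the set of powers of two $m$ with $4m>\sqrt\tau$ and $2m\le d$. For $m\in\mathcal M$, set $n_m=\lceil\tau_0/m\rceil$. Then $m\ge200$ and $m^2\ge200\tau_0$, so $n_m\le m/100$. Also $mn_m\ge\tau_0$ and $n_m\le\tau_0+1$. Both hypotheses of Lemma 4 therefore hold.

Draw independent instances $F_m$ with these parameters, and define

$$f(x)=\sum_{m\in\mathcal M}w_{2m}F_m(x_{m+1},\dots,x_{2m}).$$

The groups of coordinates are disjoint, so $f\in\mathcal F(w)$ and its error is the sum of the group errors. Conditioned on the other groups, the algorithm makes at most $T$ queries to $F_m$. By Lemma 4, homogeneity, and $n_m\le2\max\{1,\tau_0/m\}$, this group has expected error at least

$$\frac{m\,w_{2m}}{8\sqrt{n_m}}\ge\frac{m\,w_{2m}}{12}\min\big\{1,\sqrt{m/\tau_0}\big\}.$$

Every index $j$ with $\sqrt\tau<j\le d$ lies in $[2m,4m)$ for some $m\in\mathcal M$. That interval contributes at most $2m\,w_{2m}\min\{1,\sqrt{m/\tau_0}\}$ to $\mathcal E_w(\tau)$. The expected error over the random instance is thus at least $\mathcal E_w(\tau)/24$, and some fixed instance has at least this error. ∎
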